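# Sharp sparsity laws for approximation in redundant incoherent tight frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\mathrm{val}_\tau(d)$ be the least number of atoms of a dictionary $A\in\mathbb R^{N\times M}$ needed to approximate $d$ within $\tau$. We take for $A$ any unit-norm tight frame, with coherence $\mu$, and let $L=\log(M/N)\to\infty$. For $d$ uniformly distributed in a ball of radius $\theta$, we prove that**

$$\mathrm{val}_\tau(d)=(1+o(1))\,\frac{N\log(\theta/\tau)}{\log(M/N)}\quad\text{in probability}$$

**in two situations. In the first, the data ball and the error are given by arbitrary norms, $\mu L^2\to0$, and $\log(\Delta L)\ll\log(\theta/\tau)\ll L$, where $\Delta$ measures the mean distortion of the two norms. In the second, both norms are Euclidean, $\tau/\theta<1$ is fixed and $\mu L\to0$. There, Orthogonal Matching Pursuit uses asymptotically the same number of atoms. In both situations, no dictionary with $M$ atoms does asymptotically better.**

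**We also prove that redundancy helps in the worst case. For Euclidean norms, if $\mu L^2\to0$ and $\log(\theta/\tau)\gg\log L$, then $2+o(1)$ times the above number of atoms suffices for every $d$ in the ball. The dictionary is deterministic throughout.**

***Index Terms*—sparsest approximation, average performance, coherence, Orthogonal Matching Pursuit, highly nonlinear approximation.**

## I. The average performance of a given dictionary

Let $A=\{a_1,\dots,a_M\}\subset\mathbb R^N$ have rank $N$, let $\|.\|$ be a norm and let $\tau>0$. The sparsest approximation of $d\in\mathbb R^N$ has

$$\mathrm{val}_\tau(d)\stackrel{\rm def}=\min\{\ell_0(u):\|Au-d\|\le\tau\}\in\{0,\dots,N\}$$

terms, where $\ell_0$ counts the non-zero entries.

Malgouyres and Nikolova [9], [10] proposed to judge $A$ by the law of $\mathrm{val}_\tau(d)$ when $d$ is uniform in the ball $B_{f_d}(\theta)$ of a second norm $f_d$. They called this the Average Performance in Approximation (APA). They observed that $\{\mathrm{val}_\tau\le K\}$ is the union of the cylinders $\mathcal A_J+B_{\|.\|}(\tau)$, where $\mathcal A_J$ is spanned by $K$ independent atoms. They deduced that this set has probability asymptotic to $C_K(\tau/\theta)^{N-K}$ as $\tau/\theta\to0$, all else being fixed.

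That formula describes a rare event, and does not say how many atoms typical data need. Four issues are left open in [9]:

- non-asymptotic estimates;
- the loss caused by requiring $A$ to be incoherent;
- the average performance of Orthogonal Matching Pursuit (OMP);
- the benefit of redundancy in the worst case.

We address all four for highly redundant incoherent tight frames.

We write $|.|$ for the Euclidean norm, assume $\tau\le\theta$, and set

$$R=M/N,\qquad L=\log R,\qquad t=\log(\theta/\tau).$$

The letter $C$ denotes absolute constants that may change from line to line. *We always assume that $L$ exceeds a sufficiently large absolute constant.*

We call $A$ a *tight frame* if $|a_j|=1$ for all $j$ and $\sum_ja_ja_j^{T}=R\,I$. Every union of orthonormal bases is one. With $G_{ij}=\langle a_i,a_j\rangle$, the *coherence* is $\mu=\max_{i\ne j}|G_{ij}|$. In a tight frame $\sum_{j\neq i}G_{ij}^2=R-1$ for each $i$, so

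$$\sum_{i\ne j}G_{ij}^2\le MR\qquad\text{and}\qquad N\mu^2\ge\tfrac12. \tag{1}$$

The two norms enter through a single number. Let $\xi$ be uniform on the Euclidean unit sphere and let $\|.\|_*$ be the dual of $\|.\|$. We put

$$\Delta\stackrel{\rm def}=\max\big\{1,\ \mathbb E\|\xi\|,\ \mathbb E\|\xi\|_*,\ \mathbb Ef_d(\xi),\ \mathbb E|d|/\theta\big\}.$$

For Euclidean norms, $\Delta=1$. For any two of the normalized norms $N^{1/2-1/p}\|.\|_p$, $1\le p\le\infty$, standard estimates give $\Delta\le C\sqrt{\log(2N)}$.

Finally, $g$ is a standard Gaussian vector in $\mathbb R^N$, independent of $d$, and $z=g/\sqrt N$.

## II. Main results

Call a bounded Borel function $\Phi:\mathbb R^N\to\mathbb R$ *$A$-Lipschitz* if

$$|\Phi(x+sa_j)-\Phi(x)|\le1\quad\text{for all }x\in\mathbb R^N,\ s\in\mathbb R,\ j\le M.$$

The function $\mathrm{val}_\tau$ is $A$-Lipschitz for every norm and every $\tau$. The property is preserved under the substitutions $x\mapsto y+\sigma x$.

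The first theorem bounds the effect of a dilation on Gaussian averages of such functions. Write

$$\eta=C_0\Big(\mu L^2+\frac{\log L}{L}\Big),\qquad \kappa=(1+\eta)\frac NL,$$

where $C_0$ is a suitable absolute constant.

**Theorem 1:** *Let $A$ be a tight frame with $\mu L^2\le1$, let $\Phi$ be $A$-Lipschitz, and set $\bar\Phi(y,\sigma)=\mathbb E\,\Phi(y+\sigma z)$. For all $y\in\mathbb R^N$ and $\sigma,\sigma'>0$,*

$$|\bar\Phi(y,\sigma)-\bar\Phi(y,\sigma')|\le\kappa\,|\log(\sigma/\sigma')|, \tag{2}$$

$$|\bar\Phi(y,\sigma)-\bar\Phi(0,\sigma)|\le2\kappa\log\Big(1+\frac{L|y|}{\sigma}\Big)+\frac N{2L}. \tag{3}$$

These inequalities hold at every position and every scale. They yield the next two theorems.

**Theorem 2:** *Let $\|.\|$ and $f_d$ be any norms and let $d$ be uniform in $B_{f_d}(\theta)$.*

*(a) For every dictionary with $M$ atoms, with probability at least $1-2/L$,*

$$\mathrm{val}_\tau(d)\ge N\,\frac{t-C\log(\Delta L)}{L+t}.$$

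*(b) For every tight frame with $\mu L^2\le1$,*

$$\mathbb E\,\mathrm{val}_\tau(d)\le\frac NL\big((1+\eta)\,t+C\log(\Delta L)\big).$$

*Consequently, along any sequence of tight frames, norms and tolerances with $L\to\infty$, $\mu L^2\to0$, $\log(\Delta L)=o(t)$ and $t=o(L)$, the ratio $\mathrm{val}_\tau(d)/(Nt/L)$ tends to $1$ in probability.*

The restriction $t=o(L)$ is the condition for the approximation to be sparse. Indeed, when $\log(\Delta L)=o(t)$, part (a) shows that no dictionary achieves $\mathrm{val}_\tau(d)=o(N)$ without it.

**Theorem 3:** *Let $A$ be a tight frame with $\mu L^2\le1$ and let $\|.\|$ be Euclidean. Every $d$ with $|d|\le\theta$ satisfies*

$$\mathrm{val}_\tau(d)\le\frac NL\big(2(1+\eta)\,t+C\log L\big).$$

*Hence the best $K$-term error $e_K(d)=\min_{\ell_0(u)\le K}|Au-d|$ satisfies*

$$e_K(d)\le L^{C}\exp\Big(-\frac{KL}{2(1+\eta)N}\Big)\,|d|\quad\text{for all }d\text{ and }K. \tag{4}$$

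OMP starts from $r_0=d$. At each step it selects an atom maximizing $|\langle r_k,a_j\rangle|$, and takes for $r_{k+1}$ the component of $d$ orthogonal to all the atoms selected so far. Ties are broken arbitrarily.

**Theorem 4:** *Let $d$ be uniform in the Euclidean ball of radius $\theta$, let $A$ be a tight frame, and set $\delta=\mu L+(\log L)^2/L$. With probability at least $1-2e^{-N/L}$, simultaneously for all $K$,*

$$e^{-2KL/N}-C\frac{(\log L)^2}{L}\ \le\ \frac{e_K(d)^2}{\theta^2}\ \le\ \frac{|r_K|^2}{\theta^2}\ \le\ e^{-2KL/N}+C\delta. \tag{5}$$

*The first inequality holds with the same probability for any dictionary with $M$ atoms.*

Suppose that $\tau/\theta\in(0,1)$ is fixed, $L\to\infty$ and $\mu L\to0$. Then $N/L\to\infty$ by (1). By (5), with probability tending to one, OMP reaches the tolerance after $(1+o(1))Nt/L$ steps. Neither an exhaustive search nor another dictionary of the same size can save a fixed fraction of these atoms.

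The proofs have four ingredients.

(i) The volumes of the cylinders give the lower bounds.

(ii) Only a few atoms have correlation with $g$ above roughly $\sqrt{2L}$. By incoherence, their signed sum is nearly proportional to $g$, and their number is nearly an affine function of $|g|^2$.

(iii) The second fact expresses the derivative of $\bar\Phi$ in $\sigma$ through variations along single atoms. A variance bound absorbs the remainder. This gives Theorem 1.

(iv) The first fact bounds the volume of the set of residuals on which OMP makes little progress. A union bound over all supports then handles the dependence between the residual and the dictionary. This gives Theorem 4.

## III. Proofs

### A. The volume of a cylinder

Let $\omega_n$ be the volume of the Euclidean unit ball of $\mathbb R^n$. Let $V$ be a subspace of dimension $k<N$, put $n=N-k$, and let $D\subset V^\perp$ be a Borel set. For $d$ uniform in $B_{f_d}(\theta)$, Fubini's theorem gives

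$$\mathbb P\big(P_{V^\perp}d\in D,\ |d|\le r\big)\le\frac{\omega_kr^k\,\mathrm{vol}_n(D)}{\mathrm{vol}_N(B_{f_d}(\theta))}. \tag{6}$$

We also use

$$\frac{\omega_k\omega_n}{\omega_N}\le\binom Nk\le\Big(\frac{eN}k\Big)^k\le e^N,\qquad\binom Mk\le e^{kL}\Big(\frac{eN}k\Big)^k, \tag{7}$$

where $(eN/k)^k=1$ for $k=0$. The first inequality holds because the convex hull of the unit balls of $V$ and $V^\perp$ has volume $\omega_k\omega_n/\binom Nk$.

*Proof of Theorem 2(a).* Jensen's inequality gives $\mathbb E\|P_{V^\perp}g\|_*\le\mathbb E\|g\|_*\le\Delta\sqrt N$. So the mean of $\|.\|_*$ over the unit sphere of $V^\perp$ is at most $C\Delta\sqrt{N/n}$.

Urysohn's inequality [2] states that a convex body in $\mathbb R^n$ whose support function has spherical mean $w$ has volume at most $\omega_nw^n$. Therefore

$$\mathrm{vol}_n\big(P_{V^\perp}B_{\|.\|}(\tau)\big)\le\omega_n\big(C\tau\Delta\sqrt{N/n}\big)^n.$$

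Polar coordinates and Jensen's inequality give

$$\mathrm{vol}_N(B_{f_d}(\theta))=\omega_N\theta^N\,\mathbb Ef_d(\xi)^{-N}\ge\omega_N(\theta/\Delta)^N.$$

Take $r=\theta\Delta L$, so that $\mathbb P(|d|>r)\le1/L$. Sum (6) over the at most $\binom Mk$ cylinders. With (7) and $(N/n)^n\le e^N$, we obtain

$$\mathbb P\big(\mathrm{val}_\tau(d)\le k,\ |d|\le r\big)\le(C_1\Delta^2L)^N\,e^{k(L+t)-Nt}$$

for an absolute constant $C_1\ge1$. The right side is at most $L^{-N}$ whenever $k(L+t)\le N\big(t-\log(C_1\Delta^2L^2)\big)$. Take the largest such integer $k\geq0$. If there is none, the claim is trivial. ∎

### B. The atoms that correlate strongly with a Gaussian vector

Let $\varphi$ be the standard Gaussian density on $\mathbb R$. Define $p$, $\beta$ and $b$ by

$$p=L^2/R=\mathbb P(|g_1|>\beta),\qquad b=2\varphi(\beta).$$

The usual Gaussian tail bounds give

$$\beta p\le b\le2\beta p,\qquad 2L-C\log L\le\beta^2\le2L. \tag{8}$$

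Set

$$T=\sum_j\mathbf 1_{\{|\langle g,a_j\rangle|>\beta\}},\qquad S=\sum_j\mathbf 1_{\{|\langle g,a_j\rangle|>\beta\}}\,\mathrm{sign}\langle g,a_j\rangle\,a_j.$$

**Lemma 1:** *If $A$ is a tight frame with $\mu L\le1/2$, then*

$$S=bRg+U,\qquad T=Mp+\tfrac12\beta bR\,(|g|^2-N)+W,$$

*where $\mathbb EW=0$ and*

$$\mathbb E|U|^2\le Mp+MR\,b^2\beta^4\mu^2,\qquad\mathbb EW^2\le Mp+MR\,b^2\beta^6\mu^2.$$

*Proof.* Let $H_m$ be the monic Hermite polynomials for the weight $\varphi$, and let $h_m=H_m/\sqrt{m!}$. Since $\int_\beta^\infty H_m\varphi=H_{m-1}(\beta)\varphi(\beta)$, we have the expansions

$$\mathrm{sign}(x)\mathbf 1_{\{|x|>\beta\}}=\sum_{m\text{ odd}}c_mh_m(x),\qquad\mathbf 1_{\{|x|>\beta\}}=p+\sum_{m\ge2\text{ even}}c_mh_m(x),$$

with $c_m=bH_{m-1}(\beta)/\sqrt{m!}$. In each expansion $\sum c_m^2\le p$.

By tightness, the term $m=1$ contributes $bRg$ to $S$, and the term $m=2$ contributes $\frac12\beta bR(|g|^2-N)$ to $T$. Let $U$ and $W$ collect the higher terms. Since $\mathbb E\,h_m(\langle g,a_i\rangle)h_{m'}(\langle g,a_j\rangle)=\mathbf 1_{\{m=m'\}}G_{ij}^m$,

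$$\mathbb E|U|^2=\sum_{i,j}\ \sum_{m\ge3\text{ odd}}c_m^2G_{ij}^{m+1},\qquad\mathbb EW^2=\sum_{i,j}\ \sum_{m\ge4\text{ even}}c_m^2G_{ij}^{m}.$$

In both sums, the terms $i=j$ total at most $Mp$.

For the other terms we use Mehler's formula,

$$\sum_{m\ge0}H_m(\beta)^2\frac{s^m}{m!}=(1-s^2)^{-1/2}\exp\frac{\beta^2s}{1+s},\qquad|s|<1.$$

At $s=\beta^{-2}$ it gives $\sum_{m\ge1}mc_m^2\beta^{-2(m-1)}\le3b^2$. For $i\ne j$ we have $\beta^2|G_{ij}|\le1$, and hence

$$\sum_{m\ge k}c_m^2|G_{ij}|^{m-1}\le b^2\big(\beta^2|G_{ij}|\big)^{k-1},\qquad k=3,4.$$

So the pair $(i,j)$ contributes at most $G_{ij}^2b^2\beta^4\mu^2$ to the first sum, and at most $G_{ij}^2b^2\beta^6\mu^2$ to the second. We conclude by (1). ∎

### C. Gaussian averages of $A$-Lipschitz functions

Write $\mathrm{Ent}\,F=\mathbb EF\log F-\mathbb EF\log\mathbb EF$ for a positive function $F$ of $g$. We use the geometric Brascamp–Lieb inequality in its entropy form [4], [7]: if orthogonal projections $P_j$ and weights $w_j>0$ satisfy $\sum_jw_jP_j=I$, then

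$$\sum_jw_j\,\mathrm{Ent}\big(\mathbb E[F\mid P_jg]\big)\le\mathrm{Ent}\,F. \tag{9}$$

The next lemma follows the usual entropy proof of the bounded differences inequality [3, Section 6.1], with (9) in place of tensorization.

**Lemma 2:** *Let $A$ be a tight frame, let $\Phi$ be $A$-Lipschitz, and let $\gamma$ be the law of $y+\sigma z$. Then $\mathrm{Var}_\gamma\Phi\le N/4$, and for every probability measure $\nu$,*

$$\Big|\int\Phi\,d\nu-\int\Phi\,d\gamma\Big|\le\sqrt{N\,\mathrm{KL}(\nu\|\gamma)/2}, \tag{10}$$

*where $\mathrm{KL}$ is the relative entropy.*

*Proof.* After a change of variables, $\gamma$ is the law of $g$. Let $P_j=I-a_ja_j^T$, so that $\sum_jP_j=(M-R)I$. Let $\mathbb E_j$ and $\mathrm{Ent}_j$ denote expectation and entropy conditionally on $P_jg$. Sum the identity $\mathrm{Ent}\,F=\mathrm{Ent}(\mathbb E_jF)+\mathbb E\,\mathrm{Ent}_jF$ over $j$ and apply (9). This gives

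$$\mathrm{Ent}\,F\le\frac1R\sum_j\mathbb E\,\mathrm{Ent}_jF.$$

Given $P_jg$, the variable $\Phi(g)$ lies in an interval of length one. Its variance under every exponential tilt is then at most $1/4$, which implies $\mathrm{Ent}_je^{s\Phi}\le(s^2/8)\,\mathbb E_je^{s\Phi}$. Therefore $\mathrm{Ent}\,e^{s\Phi}\le(Ns^2/8)\,\mathbb Ee^{s\Phi}$, and Herbst's argument gives

$$\log\mathbb Ee^{s(\Phi-\mathbb E\Phi)}\le Ns^2/8,\qquad s\in\mathbb R.$$

Letting $s\to0$ gives the variance bound. The variational formula for relative entropy gives $s\big(\int\Phi\,d\nu-\mathbb E\Phi\big)\le\mathrm{KL}(\nu\|\gamma)+Ns^2/8$. Optimizing in $s$ proves (10). ∎

*Proof of Theorem 1.* Put $\Psi=\Phi(y+\sigma g/\sqrt N)$. Differentiating the Gaussian density gives

$$\sigma\,\partial_\sigma\bar\Phi(y,\sigma)=\mathbb E\big[\Psi\,(|g|^2-N)\big].$$

By Lemma 1,

$$\tfrac12\beta bR\ \sigma\,\partial_\sigma\bar\Phi(y,\sigma)=\mathbb E[\Psi\,(T-Mp)]-\mathbb E[\Psi W]. \tag{11}$$

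Fix $j$ and condition on $P_jg$. Then $\Psi$ is within $1/2$ of a constant. The variable $\mathbf 1_{\{|\langle g,a_j\rangle|>\beta\}}-p$ has conditional mean zero and conditional absolute mean at most $2p$. Its product with $\Psi$ therefore has expectation at most $p$ in absolute value. Summing over $j$,

$$|\mathbb E[\Psi\,(T-Mp)]|\le Mp.$$

Since $\mathbb EW=0$, the Cauchy–Schwarz inequality and Lemmas 1 and 2 give

$$|\mathbb E[\Psi W]|\le\frac{\sqrt N}2\Big(\sqrt{Mp}+\sqrt{MR}\,b\beta^3\mu\Big)=\frac{Mp}{2L}+\frac{Mb\beta^3\mu}2.$$

Insert both bounds in (11) and use (8):

$$|\sigma\,\partial_\sigma\bar\Phi(y,\sigma)|\le\frac{2N}{\beta^2}\Big(1+\frac1{2L}\Big)+N\beta^2\mu\le\kappa.$$

Integration proves (2).

For (3), let $\sigma_1=\sigma+L|y|$. The relative entropy between the laws of $y+\sigma_1z$ and $\sigma_1z$ is $N|y|^2/(2\sigma_1^2)\le N/(2L^2)$. By (10),

$$|\bar\Phi(y,\sigma_1)-\bar\Phi(0,\sigma_1)|\le\frac N{2L}.$$

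It remains to apply (2) between $\sigma$ and $\sigma_1$, once at $y$ and once at $0$. ∎

### D. Upper bounds for the sparsest approximation

*Proof of Theorem 3.* Take $\Phi=\mathrm{val}_{\tau/2}$ and $\sigma=\tau/(2L)$. By Markov's inequality, the event $|\sigma z|\le\tau/2$ has probability at least $1-1/L$. On this event, $\Phi(\sigma z)=0$ and $\mathrm{val}_\tau(d)\le\Phi(d+\sigma z)$. All these values lie in $[0,N]$, so

$$\bar\Phi(0,\sigma)\le N/L,\qquad\mathrm{val}_\tau(d)\le\bar\Phi(d,\sigma)+N/L.$$

By (3),

$$\mathrm{val}_\tau(d)\le2\kappa\log(1+2L^2e^t)+3N/L,$$

which proves the first claim.

For (4), take $\theta=|d|$ and choose $t$ so that the bound in the first claim equals $K$. If this $t$ is negative, (4) follows from $e_K(d)\le|d|$. ∎

To remove the factor two on average, we show that the uniform measure on a ball is a mixture of nearly Gaussian measures whose width does not depend on $\tau$.

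*Proof of Theorem 2(b).* Put

$$\Phi=\mathrm{val}_\tau,\qquad B=B_{f_d}(\theta),\qquad\sigma=\frac{\theta}{\Delta L^2},\qquad Y=d+\sigma z.$$

Let $q(y)=\mathbb P(y+\sigma z\in B)$. Then $Y$ has density $q/\mathrm{vol}_N(B)$. Given $Y=y$, the law of $d$ is that of $y+\sigma z$ conditioned to lie in $B$. Its relative entropy with respect to the unconditioned law is $-\log q(y)$. With $h$ denoting differential entropy,

$$\mathbb E[-\log q(Y)]=h(Y)-\log\mathrm{vol}_N(B).$$

The function $y\mapsto\exp(-Nf_d(y)/\theta)$ has integral $N!\,N^{-N}\mathrm{vol}_N(B)$. Moreover, $\mathbb Ef_d(Y)\le\theta+\sigma\Delta=\theta(1+L^{-2})$. Gibbs' inequality and $N!\le e\sqrt N(N/e)^N$ now give

$$\mathbb E[-\log q(Y)]\le\log(N!\,N^{-N})+N(1+L^{-2})\le\sqrt N+\frac N{L^2}\le\frac{3N}{L^2}.$$

The last step uses $N\ge L^4/2$, which follows from (1).

Apply (10) conditionally on $Y$, then (3), then Jensen's inequality:

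$$\mathbb E\Phi(d)\le\mathbb E\bar\Phi(Y,\sigma)+\frac{2N}L\le\bar\Phi(0,\sigma)+2\kappa\log\Big(1+\frac{L\,\mathbb E|Y|}\sigma\Big)+\frac{3N}L.$$

Since $\mathbb E|Y|\le\theta\Delta+\sigma$, the logarithm is at most $C\log(\Delta L)$.

Finally, let $\sigma_0=\tau/(\Delta L^2)$. Markov's inequality gives $\bar\Phi(0,\sigma_0)\le N\,\mathbb P(\|\sigma_0z\|>\tau)\le N/L^2$. As $\sigma/\sigma_0=e^t$, (2) gives $\bar\Phi(0,\sigma)\le\kappa t+N/L^2$. This proves (b).

In the asymptotic regime of the theorem, the non-negative variable $X=\mathrm{val}_\tau(d)/(Nt/L)$ satisfies $\mathbb EX\le1+o(1)$ by (b), and $\mathbb E(1-X)_+=o(1)$ by (a). Hence $\mathbb E|X-1|\to0$. ∎

### E. Orthogonal Matching Pursuit

By homogeneity we take $\theta=1$, so $d$ is uniform in the Euclidean unit ball $B_2$. Set

$$k_0=\frac{N\log L}L,\qquad\alpha=\frac{10(\log L)^2}L.$$

**Lemma 3:** *Let $A$ be any dictionary. Let $\mathcal N$ be a norm such that*

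$$\mathrm{vol}_{N-k}\{x\in V^\perp:\mathcal N(x)\le1\}\le\omega_{N-k}$$

*for every subspace $V$ of dimension $k\le k_0$. Then, with probability at least $1-e^{-N/L}$, every set $J$ of $k\le k_0$ independent atoms satisfies*

$$\mathcal N\big(P_{\mathcal A_J^\perp}d\big)\ge e^{-kL/N-\alpha}.$$

*Proof.* By (6), (7) and $k_0\le N/2$, the probability of a failure for a given $k$ is at most

$$\binom Mk\binom Nke^{-(N-k)(kL/N+\alpha)}\le\exp\Big(2k\log\frac{eN}k+\frac{k^2L}N-\frac{N\alpha}2\Big).$$

Both $k\log(eN/k)$ and $k^2L/N$ are at most $N(\log L)^2/L$. The bound is thus at most $\exp(-2N(\log L)^2/L)$. There are at most $k_0+1\le e^{k_0}$ values of $k$. ∎

*Proof of Theorem 4.* Apply Lemma 3 with $\mathcal N=|.|$. It gives $e_K(d)^2\ge e^{-2KL/N}-2\alpha$ for $K\le k_0$. For $K>k_0$ the right side is negative. This proves the first inequality of (5) for any dictionary. The second is immediate.

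For the third, we may assume $\mu L\le1/2$, since otherwise it follows from $|r_K|\le1$. We apply Lemma 3 to a second norm, built from $\psi(x)=\max_j|\langle x,a_j\rangle|$.

*Step 1: a convex body of large Gaussian measure.* Lemma 1, (8), (1) and $\mathrm{Var}|g|^2=2N$ give

$$\frac{\mathbb E|U|^2}{b^2R^2N}\le\frac1{L^2}+4\mu^2L^2$$

and

$$\frac{\big(\mathbb E(T-Mp)^2\big)^{1/2}}{Mp}\le\frac{\sqrt2\,\beta^2}{\sqrt N}+\frac1{L\sqrt N}+\frac{2\beta^4\mu}{\sqrt N}\le C\Big(\mu L+\frac1L\Big).$$

Let $\varepsilon=C(\mu L+1/L)$ with $C$ large enough. By Chebyshev's inequality, with probability at least $1/2$ we have both $|U|\le\varepsilon bR\sqrt N$ and $T\le(1+\varepsilon)Mp$.

Now $z=(S-U)/(bR\sqrt N)$, $S\in T\,\mathrm{conv}\{\pm a_j\}$ and $p/b\le1/\beta$. Therefore

$$\mathbb P(z\in\Gamma)\ge\frac12,\qquad\text{where}\quad\Gamma=\lambda\,\mathrm{conv}\{\pm a_j\}+\varepsilon B_2,\quad\lambda=\frac{(1+\varepsilon)\sqrt N}\beta.$$

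The support function of $\Gamma$ is $\lambda\psi+\varepsilon|.|$.

*Step 2: the sections of its polar are small.* Define $\rho>0$ by $N\rho^2=N-k_0-3\sqrt N$. By (1), $1-\rho\le C\delta$.

Let $E$ be a subspace of dimension $n\ge N-k_0$. Chebyshev's inequality for $|P_Eg|^2$ gives $\mathbb P(|P_Ez|\le\rho)\le2/9$, whereas $\mathbb P(P_Ez\in P_E\Gamma)\ge1/2$. Among sets of a given volume, the centered ball has the largest Gaussian measure. Hence $\mathrm{vol}_n(P_E\Gamma)\ge\omega_n\rho^n$.

The Blaschke–Santaló inequality [2] bounds by $\omega_n^2$ the product of the volumes of a symmetric convex body and of its polar. Applied to $P_E\Gamma$ inside $E$, it gives

$$\mathrm{vol}_n\{x\in E:\lambda\psi(x)+\varepsilon|x|\le1\}\le\omega_n\rho^{-n}.$$

So Lemma 3 applies to $\mathcal N=(\lambda\psi+\varepsilon|.|)/\rho$.

*Step 3: the progress of OMP.* We work on the event given by Lemma 3 for this norm. It covers all supports, and in particular those that OMP selects. By induction, for $k\le k_0$ the first $k$ selected atoms are independent and $r_k\ne0$. Since $|r_k|\le1$,

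$$\lambda\psi(r_k)\ge\rho\,e^{-kL/N-\alpha}-\varepsilon\ge e^{-kL/N}-\zeta,\qquad\zeta=(1-\rho)+\alpha+\varepsilon\le C\delta.$$

Each step satisfies $|r_{k+1}|^2\le|r_k|^2-\psi(r_k)^2$. Also, $(x-\zeta)_+^2\ge x^2-2\zeta x$ for $x\ge0$. For $K\le\lfloor k_0\rfloor+1$ we thus get

$$|r_K|^2\le1-\lambda^{-2}\sum_{k<K}e^{-2kL/N}+2\zeta\lambda^{-2}\sum_{k<K}e^{-kL/N}.$$

The first sum is at least $\frac N{2L}(1-e^{-2KL/N})$. The second is at most $1+N/L\le2N/L$. By (8),

$$(1-C\delta)\frac{2L}N\le\lambda^{-2}\le\frac{2L}N.$$

It follows that $|r_K|^2\le e^{-2KL/N}+C\delta$.

For larger $K$, we have $|r_K|^2\le|r_{\lfloor k_0\rfloor+1}|^2\le L^{-2}+C\delta$, and $L^{-2}\le\delta$. ∎

## IV. APA, Nonlinear Approximation and heuristics

### A. Reminder on earlier results

The lower bounds above are counting arguments of a known kind. Related Euclidean bounds appear in Fletcher, Rangan, Goyal and Ramchandran [6], Akçakaya and Tarokh [1], and Mulayoff and Michaeli [12]. Cylinder volumes for general norms are studied in [10].

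The new results are the upper bounds. The earlier matching bounds that we know of need a dictionary that is specially designed or random.

- In [12], the optimal Euclidean relation $K/N\approx t/(L+t)$ is approached with block-diagonal dictionaries. For the worst case, these are built from coverings of spheres adapted to the tolerance.
- Venkataramanan, Sarkar and Tatikonda [16] attain the Gaussian distortion-rate function with a greedy encoder and a Gaussian dictionary; see also [14]. Each step there uses fresh independent atoms.
- Nakanishi-Ohno, Obuchi, Okada and Kabashima [13] study Gaussian dictionaries by methods of statistical mechanics.

For a deterministic dictionary, the standard analyses compare OMP with the best $K$-term approximation when $K=O(1/\mu)$ [15], or under a restricted isometry hypothesis [5]. They do not determine either error. By (1), the first range stops at $K=O(\sqrt N)$. For frames with $M=N^{1+c}$, $c>0$ fixed, and $\mu=o(1/\log N)$, Theorem 4 determines both errors at $K$ of order $N/\log N$.

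### B. Redundancy helps in the worst case

In a tight frame, $\psi(x)\ge|x|/\sqrt N$. The classical greedy estimate is therefore $e_K(d)\le e^{-K/(2N)}|d|$, which does not involve $M$. Inequality (4) multiplies the exponent by $L/(1+\eta)$, at the price of a factor $L^C$.

This gain cannot come from a better one-step estimate. If all atoms have entries $\pm N^{-1/2}$, then $\psi(x)=1/\sqrt N$ at every coordinate vector $x$, however large $M$ is.

As an illustration, consider the stabilizer states of quantum computation.

**Corollary 1:** *For all large $n$ and all $0<\tau\le1$, every unit vector of $\mathbb C^{2^n}$ lies within Euclidean distance $\tau$ of a linear combination of at most $C\,2^n\log(n/\tau)/n^2$ stabilizer states.*

*Proof.* Let $Q(x)=\sum_{i<j}Q_{ij}x_ix_j$ be a quadratic form over $\mathbb F_2$. The vectors

$$v_{Q,\ell}=2^{-n/2}\big((-1)^{Q(x)+\ell\cdot x}\big)_{x\in\mathbb F_2^n},\qquad\ell\in\mathbb F_2^n,$$

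are stabilizer states and form an orthonormal basis. If the alternating matrix of $Q-Q'$ has rank at least $r$, then $|\langle v_{Q,\ell},v_{Q',\ell'}\rangle|\le2^{-r/2}$ [8, Chapter 15].

Take $r=\lceil10\log_2n\rceil$. At most $2^{2nr}$ binary $n\times n$ matrices have rank below $r$. A greedy selection therefore gives at least $2^{n(n-1)/2-2nr}$ forms whose pairwise differences have rank at least $r$.

The corresponding vectors $v_{Q,\ell}$ and $iv_{Q,\ell}$ form a tight frame of $\mathbb C^{2^n}=\mathbb R^{2^{n+1}}$, with $\mu\le n^{-5}$ and $L\sim(n^2/2)\log2$. Apply Theorem 3. ∎

For fixed $\tau<1$, Mehraban and Tahmasbi [11] show that most vectors need at least a constant times $2^n/n^2$ terms. Corollary 1 is thus optimal up to a factor $O(\log n)$.

### C. The hypothesis on the coherence

The condition $\mu L\to0$ that follows Theorem 4 cannot be replaced by $\mu\to0$.

Let $q$ be a power of two, let $m\ge2$, and index the $N=q^m$ coordinates by $\mathbb F_q^m$. On each affine line, place the $q$ columns of a normalized Hadamard matrix. The lines with a given direction yield an orthonormal basis, and two distinct lines share at most one point. We obtain a tight frame with $R=(N-1)/(q-1)$ and $\mu=1/q$.

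A combination of $K$ of these atoms has at most $Kq$ non-zero coordinates. For Euclidean norms, (6) and (7) show that $d$ lies within $\tau$ of a vector with at most $k$ non-zero coordinates with probability at most $\binom Nk^2e^{-(N-k)t}$. For fixed $t>0$ this tends to zero when $k=\lfloor c_tN\rfloor$ and $c_t>0$ is small enough. So, with probability tending to one,

$$\mathrm{val}_\tau(d)\ge\frac{c_tN}q=c_t\,(\mu L)\,\frac NL.$$

One can choose $q$ and $m$ so that $\mu\to0$ while $\mu L\to\infty$ arbitrarily slowly. The law $Nt/L$ then fails by an unbounded factor. Thus $1/\log(M/N)$ is the critical order of the coherence at fixed tolerance.

## V. Conclusion

In the ranges covered by Theorems 2 and 4, all sufficiently incoherent tight frames have the same average performance to first order, and no dictionary of the same size does better. For Euclidean norms and fixed tolerance, OMP attains this performance. For Euclidean norms, $\mu L^2\to0$ and $\log L\ll t\ll L$, the worst data need at most about twice as many atoms as typical data.

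Three questions remain open. When $t$ is comparable to $L$, Theorem 2 and the bound $\mathrm{val}_\tau\le N$ determine the mean sparsity only within a factor $2+o(1)$, under the other hypotheses of that theorem. We do not know whether the factor two in Theorem 3 is necessary. Finally, Theorems 2(b) and 3 give no algorithm, and our analysis of OMP is informative only while $(\tau/\theta)^2$ is large compared with $\delta$.
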